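# A Short Proof of the Rolling Horizon Error Bound for Nonhomogeneous Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alden and Smith showed that a rolling horizon of $T$ periods loses at most $(\alpha\beta)^T\bar C/(1-\alpha)$ in a nonhomogeneous Markov Decision Process with finitely many states and decisions. Here costs lie between $0$ and $\bar C$, the discount factor is $\alpha<1$, and $\beta$ is a Doeblin coefficient taken over all states and decisions together. We prove this by induction on $T$, without value functions or optimality equations. Charging each period's unavoidable cost one period early preserves the error, shortens the horizon by one, and reduces the bound on unavoidable costs by the factor $\alpha\beta$. The same induction gives their average cost bound. It also gives their period-dependent bound, once the indices printed in their 1987 report are corrected. A maintenance problem shows that the corrected bound is attained.

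A planner facing an unending sequence of decisions usually optimizes over the next $T$ periods, acts for one period, and plans again. Alden and Smith [1987] bounded the cost of this *rolling horizon procedure* when the data change over time, and found that randomness in the transitions works like additional discounting. Their proof first obtains a bound from discounting alone. It then constructs a second process with new transition matrices, shows by backward induction that the two have the same optimal decisions, and carries the error back through an expansion of matrix products.

Hernández-Lerma and Lasserre [1990], White [1996], and Chang and Marcus [2003] give related bounds. The shortest earlier route we know to bounds of this kind has two stages. One shows from the optimality equations that differences of value functions contract in the span seminorm (Puterman [1994], Section 6.6). One then converts a small difference of values into a small loss for the strategy, as in MacQueen [1966]. Zhang, Nakahira, and Qu [2025] use span contraction for nonhomogeneous problems of finite duration, under a multistep mixing condition and with a bound involving a diameter.

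In this paper, a single telescoping identity replaces both stages. It describes a change of costs, and that change is not new. It is a case of the potential-based shaping of Ng, Harada, and Russell [1999], which Sorg, Singh, and Lewis [2011] connect with terminal values in finite horizon planning. Closest to our argument is the *reward balancing* of Mustafin, Pakharev, Olshevsky, and Paschalidis [2025]. They solve homogeneous discounted problems by repeating such a change until a myopic policy is nearly optimal, and they relate this to value iteration. We combine it with Alden and Smith's device of removing the part common to all transition rows, and use the result as the step of an induction on the rolling horizon.

Section 1 describes the model. In Section 2, we prove the discounted and average cost bounds. In Section 3, we show that the discounted bound cannot be lowered. All remarks on Alden and Smith's text refer to their 1987 report, which we have not compared with the journal version.

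## 1 The Rolling Horizon Procedure and the Coupling Coefficient

We first fix the notation.

### 1.1 The Process and Its Rolling Horizon Strategies

A problem $(P)$ has a finite set of states and periods $k=1,2,\dots$. In state $i$ and period $k$, a decision $a$ is taken from a finite nonempty set $D_i^k$. It costs $C_i^k(a)$ and leads to state $j$ with probability $P_{ij}^k(a)$. We assume $0\le C_i^k(a)\le\bar C<\infty$. The discount factor satisfies $0<\alpha\le1$.

A *policy* for period $k$ selects a decision for each state, and a *strategy* $x=(x^1,x^2,\dots)$ selects a policy for each period. Write $C^k(x)$ and $P^k(x)$ for the cost column and transition matrix of $x^k$. Put $P^{lk}(x)=P^l(x)\cdots P^k(x)$, with $P^{l,l-1}(x)=I$. The cost of periods $l$ through $k$ is

$$C^{lk}(x)=\sum_{j=l}^k\alpha^{j-1}P^{l,j-1}(x)\,C^j(x),$$

and for $\alpha<1$ the total cost is $C(x)=\lim_{k\to\infty}C^{1k}(x)$. Inequalities and limits of vectors are taken componentwise, and $e$ is the column of ones.

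A strategy $z$ is *optimal for periods $l$ through $k$* if $C^{lk}(z)\le C^{lk}(y)$ for all strategies $y$. We call $\hat x$ a *rolling horizon strategy with horizon $T\ge1$* if, for each $l$, some $z$ optimal for periods $l$ through $l+T-1$ has $z^l=\hat x^l$. Ties may be broken in any way.

Finally, let

$$m_i^k=\min_{a\in D_i^k}C_i^k(a),\qquad \bar C^k=\max_i m_i^k\le\bar C .$$

The column $m^k$ is the *unavoidable cost* of period $k$. A policy that takes a least costly decision in every state has cost exactly $m^k$, and we call it *cheapest*.

### 1.2 The Coupling Coefficient

Let $L^k$ be the square matrix whose $j^{th}$ column has every entry equal to $\min_{i,a}P_{ij}^k(a)$. The *coupling coefficient* is

$$\beta=\sup_k\Big(1-\sum_j\min_{i,a}P_{ij}^k(a)\Big).\tag{1}$$

We use two immediate facts. The matrix $P^k(x)-L^k$ is nonnegative with row sums at most $\beta$. Also $QL^k=L^k$ for every stochastic matrix $Q$, since the rows of $L^k$ are equal.

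Definition (1) is the coefficient that Alden and Smith construct in proving their Lemma 2.1 and compute in their application. Their displayed formula instead has the minimum over policies outside the sum. Their theorem fails under that reading, as the following example shows.

Let state 1 cost nothing and allow a free choice of the next state. Let state 2 cost 1 and lead to either state with probability $1/2$. The displayed formula gives $1/2$. With $T=1$ and $\alpha=1/4$, the rolling horizon strategy that always chooses state 2 loses at least $1/4$ from state 1, whereas the bound would be $1/6$.

## 2 An Error Bound by Induction on the Horizon

A planner who pays today for tomorrow's unavoidable cost is in effect looking one period further ahead. We now make this precise.

### 2.1 A Process with Prepaid Costs

Let $(\tilde P)$ have the same states, decisions, transitions and discount factor as $(P)$, but the costs

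$$\tilde C^k(x)=C^k(x)-m^k+\alpha\big(P^k(x)-L^k\big)m^{k+1}.\tag{2}$$

Thus the present unavoidable cost is refunded, and the next one is charged in expectation, less a part that no decision can affect. Component $i$ of (2) depends only on the decision in state $i$. A tilde will mark quantities computed from these costs.

**Lemma 2.1** *For every strategy $x$ and all $l\le k$,*

$$0\le\tilde C^k(x)\le C^k(x)-m^k+\alpha\beta\,\bar C^{k+1}e,\tag{3}$$

$$\tilde C^{lk}(x)+\theta^{lk}=C^{lk}(x)+\alpha^kP^{lk}(x)\,m^{k+1},\tag{4}$$

*where the vector $\theta^{lk}$ does not depend on $x$.*

**Proof:** See Appendix. ∎

By (3), the new costs are nonnegative and bounded, so $(\tilde P)$ is again a problem of the kind in Section 1.1, with the same $\beta$. Applying (3) to a cheapest policy gives

$$\tilde m^k\le\alpha\beta\,\bar C^{k+1}e.\tag{5}$$

The right side of (4) is the cost in $(P)$ of following $x$ through period $k$ and then using a cheapest policy for one more period. This is the reason for the next lemma.

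**Lemma 2.2** *A rolling horizon strategy for $(P)$ with horizon $T\ge2$ is a rolling horizon strategy for $(\tilde P)$ with horizon $T-1$.*

**Proof:** See Appendix. ∎

### 2.2 The Error Bound

We can now prove the main result.

**Theorem 2.3** *Let $\alpha<1$, let $\beta$ be given by (1), and let $\hat x$ be a rolling horizon strategy for $(P)$ with horizon $T$. For every strategy $x$, and in particular for an optimal one,*

$$C(\hat x)-C(x)\le(\alpha\beta)^T\sum_{l=1}^\infty\alpha^{l-1}\bar C^{l+T}e.\tag{6}$$

*Consequently,*

$$C(\hat x)-C(x)\le\frac{(\alpha\beta)^T}{1-\alpha}\,\bar Ce.$$

**Proof:** We use induction on $T$, for all problems at once. Take $l=1$ in (4), subtract the identity for $x$ from that for $\hat x$, and let $k\to\infty$. This gives

$$C(\hat x)-C(x)=\tilde C(\hat x)-\tilde C(x).$$

If $T=1$, then $C^l(\hat x)=m^l$ for all $l$. Hence (3) gives $\tilde C(\hat x)\le\alpha\beta\sum_l\alpha^{l-1}\bar C^{l+1}e$ and $\tilde C(x)\ge0$, which proves (6).

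If $T\ge2$, Lemma 2.2 lets us apply the inductive hypothesis to $(\tilde P)$. By (5),

$$\tilde C(\hat x)-\tilde C(x)\le(\alpha\beta)^{T-1}\sum_{l=1}^\infty\alpha^{l-1}\big(\max_i\tilde m_i^{l+T-1}\big)e\le(\alpha\beta)^T\sum_{l=1}^\infty\alpha^{l-1}\bar C^{l+T}e.$$

The last assertion follows from $\bar C^k\le\bar C$. ∎

The second inequality is exactly the uniform bound in Alden and Smith's Theorem 2.4. In place of (6), they print

$$C(\hat x)-C(x)\le\frac{(\alpha\beta)^T(1-\alpha\beta)}{1-\alpha}\sum_{l=1}^\infty(\alpha\beta)^{l-1}\bar C^le.\tag{7}$$

Their derivation uses $\bar C^l$ to bound the unavoidable costs of periods later than $l$. Section 3 shows that (7) can fail as a result. If the period indices are retained in their argument, the coefficient of $\bar C^{l+T}$ becomes, for $\beta>0$,

$$(\alpha\beta)^{l+T-1}\Big(1+(1-\beta)\sum_{j=1}^{l-1}\beta^{-j}\Big)=(\alpha\beta)^T\alpha^{l-1}.$$

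We therefore regard (6) as their theorem with its indices restored. When their substitution is legitimate, (7) follows from (6).

**Corollary 2.4** *Under the hypotheses of Theorem 2.3, if $\bar C^1\ge\bar C^2\ge\cdots$, then (7) holds.*

**Proof:** The function

$$f(r)=(1-r)\sum_{l\ge1}r^{l-1}\bar C^l=\bar C^1-\sum_{l\ge1}r^l(\bar C^l-\bar C^{l+1})$$

is nonincreasing on $[0,1)$. Hence the sum in (6) is at most $f(\alpha)/(1-\alpha)\le f(\alpha\beta)/(1-\alpha)$. ∎

Both lemmas allow $\alpha=1$, so the average cost $A(x)=\liminf_{H\to\infty}C^{1H}(x)/H$ can be treated in the same way. The result is Alden and Smith's Corollary 2.5, without their additional ergodicity hypothesis.

**Corollary 2.5** *Let $\alpha=1$, let $\beta$ be given by (1), and let $\hat x$ be a rolling horizon strategy with horizon $T$. Then $A(\hat x)-A(x)\le\beta^T\bar Ce$ for every strategy $x$.*

**Proof:** Put $E=\limsup_H\big(C^{1H}(\hat x)-C^{1H}(x)\big)/H$, so that $A(\hat x)\le A(x)+E$. We show by induction on $T$ that $E\le\beta^T(\sup_k\bar C^k)e$. By (4), passing to $(\tilde P)$ changes the numerator by a bounded amount, and so leaves $E$ unchanged. For $T=1$, (3) gives $\tilde C^{1H}(\hat x)\le H\beta(\sup_k\bar C^k)e$ and $\tilde C^{1H}(x)\ge0$. For $T\ge2$, apply the inductive hypothesis to $(\tilde P)$, using Lemma 2.2 and (5). ∎

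## 3 An Application to a Deferred Maintenance Problem

We now show that (6) is attained for every $\alpha\in(0,1)$, $\beta\in[0,1]$, $T\ge1$, and bounded nonnegative sequence $(\bar C^k)$. Deterministic chains of a similar kind are used by Scherrer [2012] to show that bounds for value iteration are tight.

A machine has wear levels $0,1,\dots,T$. It costs $b_k$ in period $k$ if it is at level $T$, and nothing otherwise, where $(b_k)$ is any bounded nonnegative sequence. At each transition it is independently replaced, with probability $1-\beta$, by a new machine at level 0. If it is not replaced, its level moves from $i$ to $\min(i+1,T)$, with one exception: a machine at level 0 may be serviced, free of charge, and then stays at level 0. Whether to service is the only decision.

The least probability of moving to level 0 is $1-\beta$, and the least probability of moving to any other given level is zero. Thus the coupling coefficient is $\beta$, and clearly $\bar C^k=b_k$.

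Passing from level 0 to level $T$ takes $T$ transitions, so no decision affects the cost within a window of $T$ periods. The strategy $\hat x$ that never services is therefore a rolling horizon strategy. Start at level 0. Always servicing costs nothing and is optimal. Under $\hat x$, the machine is at level $T$ in period $k$ exactly when $k>T$ and none of the last $T$ transitions was a replacement. The error is then

$$\sum_{k>T}\alpha^{k-1}\beta^Tb_k=(\alpha\beta)^T\sum_{l=1}^\infty\alpha^{l-1}\bar C^{l+T},$$

which is the right side of (6). The conclusion does not depend on an unlucky choice among ties. A service charge $\eta>0$ makes $\hat x$ the only rolling horizon strategy, leaves $\beta$ and every $\bar C^k$ unchanged, and lowers the error by at most $\eta/(1-\alpha)$.

For instance, take $\alpha=\beta=1/2$, $T=1$, $b_2=1$, and all other $b_k=0$. The error is $1/4$, while the right side of (7) is $3/32$. So (7) is false without some restriction such as that in Corollary 2.4.

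The correction loses nothing. Since (6) is attained, it implies every valid bound that depends only on $\alpha$, $\beta$, $T$ and the sequence $(\bar C^k)$. In particular, it implies (7) for every choice of these data for which (7) is a valid bound.

## References

1. Alden, J.M. and R.L. Smith [1987], "Rolling Horizon Procedures in Nonhomogeneous Markov Decision Processes," report, August 1987. Journal version in Operations Research, Vol. 40, 1992, pp. S183–S194.

2. Chang, H.S. and S.I. Marcus [2003], "Approximate Receding Horizon Approach for Markov Decision Processes: Average Reward Case," Journal of Mathematical Analysis and Applications, Vol. 286, pp. 636–651.

3. Hernández-Lerma, O. and J.B. Lasserre [1990], "Error Bounds for Rolling Horizon Policies in Discrete-Time Markov Control Processes," IEEE Transactions on Automatic Control, Vol. 35, pp. 1118–1124.

4. MacQueen, J. [1966], "A Modified Dynamic Programming Method for Markovian Decision Problems," Journal of Mathematical Analysis and Applications, Vol. 14, pp. 38–43.

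5. Mustafin, A., A. Pakharev, A. Olshevsky, and I.Ch. Paschalidis [2025], "MDP Geometry, Normalization and Reward Balancing Solvers," Proceedings of AISTATS 2025; arXiv:2407.06712.

6. Ng, A.Y., D. Harada, and S. Russell [1999], "Policy Invariance under Reward Transformations: Theory and Application to Reward Shaping," Proceedings of the Sixteenth International Conference on Machine Learning, pp. 278–287.

7. Puterman, M.L. [1994], Markov Decision Processes: Discrete Stochastic Dynamic Programming, Wiley, New York.

8. Scherrer, B. [2012], "On the Use of Non-Stationary Policies for Infinite-Horizon Discounted Markov Decision Processes," arXiv:1203.5532.

9. Sorg, J., S. Singh, and R.L. Lewis [2011], "Optimal Rewards versus Leaf-Evaluation Heuristics in Planning Agents," Proceedings of the AAAI Conference on Artificial Intelligence, Vol. 25.

10. White, D.J. [1996], "Decision Roll and Horizon Roll Processes in Infinite Horizon Discounted Markov Decision Processes," Management Science, Vol. 42, pp. 37–50.

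11. Zhang, Z., Y. Nakahira, and G. Qu [2025], "Predictive Control and Regret Analysis of Non-Stationary MDP with Look-ahead Information," Transactions on Machine Learning Research; arXiv:2409.08434.

## Appendix

**Lemma 2.1** *The costs (2) satisfy (3) and (4), with $\theta^{lk}$ independent of $x$.*

**Proof:** We have $C^k(x)\ge m^k$ and $0\le m^{k+1}\le\bar C^{k+1}e$, and $P^k(x)-L^k$ is nonnegative with row sums at most $\beta$. This gives (3).

For (4), suppress $x$ and multiply (2) for period $j$ by $\alpha^{j-1}P^{l,j-1}$. Since $P^{l,j-1}L^j=L^j$,

$$\alpha^{j-1}P^{l,j-1}\tilde C^j=\alpha^{j-1}P^{l,j-1}C^j+\big(\alpha^jP^{lj}m^{j+1}-\alpha^{j-1}P^{l,j-1}m^j\big)-\alpha^jL^jm^{j+1}.$$

On summing over $j=l,\dots,k$, the terms in parentheses telescope. We obtain (4) with $\theta^{lk}=\alpha^{l-1}m^l+\sum_{j=l}^k\alpha^jL^jm^{j+1}$. ∎

**Lemma 2.2** *A rolling horizon strategy $\hat x$ for $(P)$ with horizon $T\ge2$ is a rolling horizon strategy for $(\tilde P)$ with horizon $T-1$.*

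**Proof:** Fix $l$, put $k=l+T-2$, and let $z$ be optimal in $(P)$ for periods $l$ through $k+1$, with $z^l=\hat x^l$. Given any strategy $y$, form $y'$ by replacing $y^{k+1}$ with a cheapest policy. Using (4) at both ends, together with $m^{k+1}\le C^{k+1}(z)$,

$$\tilde C^{lk}(z)+\theta^{lk}\le C^{l,k+1}(z)\le C^{l,k+1}(y')=\tilde C^{lk}(y)+\theta^{lk}.$$

Thus $z$ is optimal in $(\tilde P)$ for the $T-1$ periods $l$ through $k$. ∎
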